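# Local consistency of complete direction networks is global up to a logarithmic widening

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complete direction network prescribes a direction for every pair of $n$ points of $\mathbb R^d$. We prove that there are constants $k$ and $C$, depending only on $d$, with the following property: if every $k$ of the points can be placed with angular error at most $\varepsilon$, then all $n$ points can be placed with angular error at most $C\varepsilon\log n$. Nothing is assumed about distances or general position. The bound has the optimal order for every fixed $k$ and every $\varepsilon\le 1/\ln n$. For $\varepsilon\le 1/(2n\ln n)$, the logarithm is needed even for path consistent networks. Testing four points at a time suffices if $\varepsilon$ is replaced by a fixed power of $\varepsilon$ in the conclusion; testing three does not.

**Keywords:** Spatial reasoning, Direction constraints, Local consistency, Helly-type theorems, Finiteness principles

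## 1 Introduction

Qualitative constraint reasoning draws conclusions about a large network from small pieces of it. This works exactly for simple temporal problems [3] and for atomic networks of the projection-based cardinal direction calculus [9], where path consistency implies consistency.

Isli [6] introduced a spatial counterpart of temporal constraint networks which contains Frank's cone-shaped calculus [5]. In a Basic Spatial Problem (BSP), each constraint confines the difference of two points to a convex angular sector. Isli left the completeness of path consistency open and finished his decision procedure with linear programming. Exact completeness in fact fails: Renz and Mitra [12] showed that fine direction calculi can emulate a coordinate system, and that path consistency does not decide them. The underlying question remains. If all small pieces of a network are consistent, how far from consistent can the whole be?

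We answer this for complete networks, in which every pair is constrained. Suppose that all sectors have aperture at most $2\varepsilon$, and that all subnetworks of a certain constant size have solutions in distinct points. Then widening each sector by $O(\varepsilon\log n)$ makes the network consistent. This order is best possible, and the result holds in every fixed dimension. For a calculus with $m$ equal sectors, a finite table of forbidden patterns therefore certifies a complete atomic network to within $O(\log n)$ sectors, whatever $m$ is. Our constants are large, so the result concerns fine calculi and says nothing about Frank's eight sectors.

The closest earlier result we know is Sinha's [14]. It characterises the limits of exactly realisable direction data by conditions on three and four points, and is the error-free case of our question. For distances, the corresponding approximate statement fails badly. Matoušek and Sidiropoulos [11] construct metrics whose $k$-point subspaces embed in the plane with distortion $1+\varepsilon$, while the whole needs distortion $\Omega(\sqrt\varepsilon\,n/k)$. Error analyses of bearing-based localisation [10, 13] bound the displacement of a solution in terms of the conditioning of the network. We ask instead whether a solution exists, and allow nearly collinear points and arbitrarily different scales.

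Several tools are borrowed. The repeated use of Helly's theorem comes from finiteness principles for Whitney's extension problem [4]. Charging a cut to the lengths of nearby pairs goes back to Leighton and Rao [8], and disregarding polynomially short pairs is used by Bartal [1]. Our lower bound uses the logarithmic spiral familiar from John's work [7].

## 2 Constraint satisfaction problems of directions

### 2.1 Networks and local consistency

Fix $d\ge2$. A *network* on a finite set $X$ assigns to all distinct $x,y\in X$ a unit vector $u_{xy}\in\mathbb R^d$, with $u_{yx}=-u_{xy}$. A *placement* of $S\subseteq X$ is any map $p:S\to\mathbb R^d$. We write $\Delta_{xy}p=p_y-p_x$.

**Definition 1.** An *$\alpha$-solution* of $S$ is an injective placement in which every $\Delta_{xy}p$ makes an angle at most $\alpha$ with $u_{xy}$. The network is *$(k,\varepsilon)$-solvable* if every set of at most $k$ points has an $\varepsilon$-solution.

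For a complete BSP, take $u_{xy}$ to be the bisector of the sector. If $\alpha<\pi/2$, then $\alpha$-solutions are closed under sums, translations and positive scalings. Completeness matters: a long cycle of "east of" constraints is inconsistent, although each of its proper subnetworks is consistent.

### 2.2 Conventions

Until Theorem 1, we fix a $(k,\varepsilon)$-solvable network with $\varepsilon>0$. We use constants
$$B\ll K\ll\Lambda\ll n_0,$$
each sufficiently large in terms of $d$ and its predecessors. The constant $k$ is large in terms of $d$ and $B$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $d$, and those in $O_B(\cdot)$ also on $B$. Put
$$n=\max(|X|,n_0),\qquad \eta=\Lambda\varepsilon,\qquad L=\lceil4\log_2n\rceil .$$
We assume $\eta(L+1)\le1/100$, since Theorem 1 is otherwise trivial. In particular, $\eta$ is as small as we wish.

When a unit vector $e$ is declared *horizontal*, we write $v^e=\langle v,e\rangle$ and call $v^\perp=v-v^ee$ the *vertical* part of $v$. We write $x\prec y$ if $u_{xy}$ is within angle $\pi/4$ of $e$. A set $U\subseteq S$ is a *downset* if $x\in S$ and $x\prec y\in U$ imply $x\in U$. A set *cuts* a pair if it contains exactly one of its points.

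### 2.3 Good placements

For a pair $xy$ in a placement $p$, let
$$\ell=\langle\Delta_{xy}p,u_{xy}\rangle,\qquad \delta=|\Delta_{xy}p-\ell u_{xy}|.$$
The *defect* of the pair is the distance from $\Delta_{xy}p$ to the ray $\mathbb R_{\ge0}u_{xy}$.

**Definition 2.** The pair is *$r$-good* if
$$\delta\le A_r(\ell):=\eta\sum_{j=0}^{L}\min(\ell,2^{-j}r).$$
A placement is $r$-good if all its pairs are.

Goodness persists when $r$ increases. If a pair is $r$-good in $p$ and $r'$-good in $p'$, it is $(r+r')$-good in $p+p'$. An $r$-good pair satisfies
$$\ell\ge0,\qquad\delta\le2\eta r,\qquad\delta\le\eta(L+1)\ell .$$
In particular, $x\prec y$ implies $p^e_x\le p^e_y$ in a good placement. Constant placements are good.

## 3 From local to global solutions

We shall split a set of diameter about $r$ into pieces of diameter about $s$, much smaller than $r$, and place the pieces by induction. Gluing them gives an $O_B(s)$-good placement, which is then $r$-good. The difficulty lies in nearly collinear sets, whose points can slide without violating their own constraints.

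### 3.1 Sketches

**Lemma 1.** If $x_0\prec\dots\prec x_m$ are distinct and $m\ge1$, then $u_{x_0x_m}$ is within $\pi/3$ of $e$. Hence $\prec$ has no cycles.

*Proof.* If $u_{xy}$ and $u_{yw}$ are within $\theta\le\pi/3$ of $e$, an $\varepsilon$-solution of $\{x,y,w\}$ shows that $u_{xw}$ is within $\theta+2\varepsilon$ of $e$. Repeated halving of the chain gives the bound $\pi/4+2\varepsilon\lceil\log_2n\rceil<\pi/3$. ∎

**Definition 3.** A placement $z$ of $S$ is a *$D$-sketch* if every set of at most six points of $S$ has an $\varepsilon$-solution $q$ with $|q_x-z_x|\le D$ at each of its points. Such solutions are called *faithful*.

**Lemma 2.** Every $S$ with $|S|\ge2$ has a $D$-sketch of diameter at least $10BD$, for some $D>0$.

*Proof.* Call a placement of $F\subseteq S$ *$j$-extendable* if it extends to an $\varepsilon$-solution of $F\cup T$ for every $T\subseteq S$ with $|T|\le j$. The empty placement is $k$-extendable. By Helly's theorem in $\mathbb R^{dt}$, a $j$-extendable placement can be extended to any $t$ further points so as to be $\lfloor(j-t)/(dt+1)\rfloor$-extendable.

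Take a fixed finite $\pi/16$-dense set of unit vectors. For each of them, choose a point of $S$ that is maximal for the corresponding relation $\prec$. Let $F_0$ consist of these points, enlarged if necessary to two points. In an $\varepsilon$-solution $q$ of $F_0\cup\{x\}$, the point $q_x$ is within $O(\operatorname{diam}q(F_0))$ of $q(F_0)$. Otherwise all points of $F_0$ would see $x$ in almost the same direction, contradicting one of the maximal choices.

Place $F_0$ by Helly's theorem, scale it to diameter $1$, and put $D=1/(10B)$. Given a $j$-extendable placement of $F\supseteq F_0$, let $j'=\lfloor(j-6)/(6d+1)\rfloor$. Let $R_x$ be the set of positions of $x$ in its $j'$-extendable extensions to $F\cup\{x\}$. This set is convex and nonempty.

If some $R_x$ contains a segment of length $D$, add $x$ at its midpoint and repeat with $j'$. Each earlier point sees that segment under an angle at most $2\varepsilon$, so it is at least $D/2$ from the midpoint. All points lie in a ball of radius $O(1)$. The process therefore stops after $O_B(1)$ steps, and a sufficiently large $k$ supports them all.

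Now choose any $z_x\in R_x$. Any six points have a joint $j'$-extendable extension. It puts each of them in its set $R_x$, and so is faithful. ∎

A triangle that is not too thin allows a sketch to be sharpened.

**Lemma 3.** Let $z$ be a $D$-sketch of $S$ of diameter at most $2r$, with $D\le r/B$. Let $c,c'\in S'\subseteq S$ and $w\in S$, with $|z_w-z_c|\ge r/3$. Suppose that the triangle $wcc'$ has area at least $\theta r^2$ in some faithful solution, where $\theta/\varepsilon$ is sufficiently large.

*Normalise* $\varepsilon$-solutions $q$ containing $w,c,c'$ by requiring $q_c=z_c$ and $|\Delta_{cw}q|=|\Delta_{cw}z|$. Then there is a placement $z'$ of $S'$, with $|z'-z|=O(D)$, such that every normalised solution is within
$$D'=O(\varepsilon/\theta)\operatorname{diam}z'$$
of $z'$ at its points in $S'$. In particular, $z'$ is a $D'$-sketch.

*Proof.* Let $z'_x$ be the position of $x$ after normalising a faithful solution of $\{w,c,c',x\}$. Normalisation scales by $1+O(D/r)$, so $|z'-z|=O(D)$.

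A triangle with sides $O(r)$ and area $\Omega(\theta r^2)$ has all sines $\Omega(\theta)$. Its angles in two $\varepsilon$-solutions differ by at most $4\varepsilon$. By the law of sines, its side vectors are determined up to a common scaling and a relative error $O(\varepsilon/\theta)$. Thus normalisation determines the sides of $wcc'$ to that relative error.

For any other $x\in S'$, one of $xcc'$, $xwc$, $xwc'$ has area $\Omega(\theta r^2)$ in the solution defining $z'_x$. This triangle shares a side with $wcc'$. It therefore determines the vector from $c$ or $c'$ to $x$ to the same relative error. That vector and the vector from $c$ to $c'$ both have length $O(\operatorname{diam}z')$, which gives the bound. The last assertion follows because $k\ge9$. ∎

Let $z$ be a $D$-sketch of diameter $r\ge BD>0$. A *frame* is a pair $(a,b)$ with $|\Delta_{ab}z|=r$. Declare $e=u_{ab}$ horizontal and put $t=z^e$. Let $o(x)$ be whichever of $a,b$ is farther from $x$ in the coordinate $t$. Then $|t_x-t_{o(x)}|\ge0.49r$ and $|u^e_{o(x)x}|=\Omega(1)$. The *opening* of the frame is
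$$\beta=\varepsilon+\max_x|u^\perp_{o(x)x}|.$$

Suppose that $P$ is $r$-good with $|P^e-t|\le E$, and that $q$ is faithful and contains $x$ and $o=o(x)$. Both $\Delta_{ox}P$ and $\Delta_{ox}q$ are within $O(\eta r)$ of multiples of $u_{ox}$. Comparing their horizontal parts gives
$$\Delta_{ox}P=\Delta_{ox}q+\lambda u_{ox}+O(\eta r),\qquad\lambda=O(E+D+\eta r).\tag{1}$$
Every point is joined to $a$ by at most two such pairs. Hence, after a vertical translation of $P$,
$$|P-z|=O(E+D+\eta r).\tag{2}$$

### 3.2 Gluing and bending

For a scale $s>0$, put
$$\omega(v)=\min\{(|v|/s-n^{-3})_+,\,1\}.$$
Throughout, $\mu$ denotes a nonnegative weighting of unordered pairs.

**Lemma 4.** Suppose that each set $\{p^e\le\xi\}$, for $\xi$ in a set $J$ of measure at least $s/10$, cuts weight at least $m$. Then
$$m\le20\sum\mu_{xy}\,\omega(\Delta_{xy}p),$$
where the sum is over the pairs cut by at least one of these sets.

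*Proof.* Shrink $J$ to measure $s/10$. Each pair is cut for an interval of values of $\xi$. Delete from $J$ the first $sn^{-3}$ of every such interval. This removes measure at most $s/n\le s/20$. In what remains, the pair $xy$ is cut on a set of measure at most $s\,\omega(\Delta_{xy}p)$. Integrate over $\xi$. ∎

**Lemma 5 (gluing).** Let $\mathcal K$ be a compact convex set of placements, and let $1\le C=O_B(1)$. Suppose that for every $\mu$ there are $p\in\mathcal K$ and a set $Z$ of pairs such that:

1. the pairs outside $Z$ are $Cs$-good;
2. the pairs in $Z$ have defect at most $C\eta s$;
3. $\mu(Z)\le C\sum\mu_{xy}\,\omega(\Delta_{xy}p)$.

Then $\mathcal K$ contains a $C's$-good placement, where $C'$ depends only on $C$.

*Proof.* Let $N=\lceil4C^2\rceil$ and $R=2^NCs$. Since $n\ge n_0$, we have $2^{-L}R\le sn^{-3}/2$ and $N\eta\le1$. For $s\le R'\le R$ and $|v|\le2\ell$,
$$A_{2R'}(\ell)-A_{R'}(\ell)=\eta\big[\min(\ell,2R')-\min(\ell,2^{-L}R')\big]\ge\tfrac12\eta s\,\omega(v).$$
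Consequently the quantity
$$A_R(\ell)-\delta-\tfrac12N\eta s\,\omega(\Delta_{xy}p)$$
is nonnegative for every $Cs$-good pair, in particular when $\Delta_{xy}p$ lies on its ray. It is $2$-Lipschitz in $\Delta_{xy}p$, so it is at least $-2C\eta s$ on $Z$. Condition 3 now gives
$$\sum\mu_{xy}\big(A_R(\ell)-\delta\big)\ge0 .$$
Each term $A_R(\ell)-\delta$ is continuous and concave in $p$. By the minimax theorem, a single $p\in\mathcal K$ makes all of them nonnegative. ∎

**Lemma 6 (bending).** Let $p$ be $R$-good, with $R=O(r)$ and horizontal extent $O(r)$, and let it lie within $h$ of a horizontal line. Take at most three points whose horizontal coordinates are $\Omega(r)$ apart. Prescribe new horizontal coordinates for them, within $E$ of the old ones. Suppose that $E/r$ is sufficiently small and $hE=O(\eta Rr)$.

Then some $O(R)$-good placement attains these coordinates and differs from $p$ by $O(E)$ horizontally and $O(hE/r)$ vertically.

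*Proof.* A horizontal translation and a homothety of ratio $1+O(E/r)$, centred on the line, deal with the two leftmost points.

Suppose there is a third. Choose $\xi$ in the middle third of the interval between the second and third points. To all points right of $\xi$, apply the homothety centred on the line at $\xi$ that gives the third point its prescribed coordinate. Its ratio is $1+\lambda$, with $\lambda=O(E/r)$.

Uncut pairs remain $O(R)$-good. The vector $v$ of a cut pair becomes $(1+\theta\lambda)v+O(|\lambda|h)$ for some $\theta\in[0,1]$, so its defect is $O(\eta R)$. Given $\mu$, choose $\xi$ cutting the least weight. Apply Lemmas 4 and 5, with $s$ a small multiple of $R$ and $\mathcal K$ defined by the required coordinates and bounds. ∎

### 3.3 The inductive statement

**Proposition 1.** Let $z$ be a $D$-sketch of $S$ of diameter $r\ge BD>0$, with any frame. Let $\Pi\subseteq S$ consist of at most three points, called *pins*. If $|\Pi|\ge2$, assume that their $t$-values are at least $r/100$ apart and that $\beta D\le K^4\varepsilon r$.

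Then $S$ has an $r$-good placement $p$ with
$$|p^e-t|\le BD+\eta r\ \text{ on }S,\qquad|p^e-t|\le\eta r\ \text{ on }\Pi .$$

The pins let neighbouring pieces meet without being rescaled. This keeps the coefficient of $D$ from growing during the induction.

We use induction on $|S|$. Together with Lemma 2, the proposition for a set of at least two points implies:

**(∗)** For every $\sigma>0$, the set has a $2\sigma$-good placement of diameter $\sigma$.

Indeed, when $r\ge10BD$, the placement obtained has diameter at least $r/2$. We may therefore use (∗) for proper subsets of $S$. Put
$$s=r/K,\qquad\nu=\eta s,\qquad\tau=K\varepsilon r .$$
By the choice of $\Lambda$, the product of $\tau$ with any constant below that depends on $B$ and $K$ is at most $\nu$.

**Sharpening.** Suppose that $\beta D>\tau$, so that $\beta>KB\varepsilon$. A point attaining the maximum in the definition of $\beta$ forms with $a,b$ a triangle of area $\Omega(\beta r^2)$ in a faithful solution. Lemma 3 gives a $D'$-sketch within $O(D)$ of $z$, with $D'=O(\varepsilon r/\beta)$. Thus $D'=O(D/K)$ and $\beta D'\le\tau$.

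In this event, replace $z,t,D$ by their new values and set the pins aside until Section 3.7. Keep $a,b,e,o,\beta,r$. In all events we now have
$$\beta D\le\tau,\qquad D\le r/B,\qquad\operatorname{diam}z\le2r,\qquad|t_x-t_{o(x)}|\ge r/3 .$$

In two faithful solutions, the vertical parts of $\Delta_{o(x)x}q$ differ by $O(\beta D+\varepsilon r)=O(\tau)$. So there are vertical vectors $Y_x=O(\beta r)$ such that every faithful solution containing $a,b,x$ satisfies
$$(q_x-q_a)^\perp=Y_x+O(\tau).\tag{3}$$
There are three cases, according to the size of $D$.

### 3.4 Accurate sketches: $D\le\nu$

Fix $\mu$, and call a pair *short* if $|\Delta_{xy}z|\le s$. For each Cartesian coordinate $i$ and each integer $j$, choose a set
$$\{z^i\le2js\}\subseteq U_{ij}\subseteq\{z^i\le(2j+1)s\}$$
that cuts the least weight of short pairs. These sets divide $S$ into cells of $z$-diameter $O(s)$, which are proper subsets.

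Each cell has an $O(s)$-good placement within $O(B\nu)$ of $z$. For a cell of diameter less than $BD$, take a constant placement. For the others, use induction and (2). Let $p$ be the union of these placements, and let $Z$ consist of the pairs joining different cells. Comparison with a faithful solution shows that their defects are $O(B\nu)$.

Long pairs have $\omega(\Delta_{xy}p)\ge1/2$. For $\xi$ in the middle third of $[2js,(2j+1)s]$, the set $\{p^i\le\xi\}$ was a candidate for $U_{ij}$. Lemma 4 therefore bounds the weight of the short pairs cut by $U_{ij}$. Each short pair occurs in only $O(1)$ of the resulting sums, so condition 3 of Lemma 5 holds.

We obtain an $O_B(s)$-good placement within $O(B\nu)$ of $z$.

### 3.5 Coarse sketches: $D\ge s/B^2$

Put $\sigma=3D$. Here $\beta r\le K^3B^4\varepsilon D$. By (3),
$$t_y-t_x\ge\sigma\quad\Longrightarrow\quad\angle(u_{xy},e)\le\frac{\eta\sigma}{t_y-t_x}\le\eta .\tag{4}$$
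We build a placement as a sum of steps, each of horizontal length $10\sigma$. In this section $\omega$ is taken at scale $\sigma$.

Fix $\mu$. Call a pair *short* if $|t_x-t_y|\le C_0\sigma$, with $C_0=O(1)$ sufficiently large. The *cost* of a set is the weight of the short pairs it cuts. Put $\xi_j=10j\sigma$, and let $\mathcal U_j$ be the family of downsets $U$ with
$$\{t\le\xi_j\}\subseteq U\subseteq\{t\le\xi_j+9\sigma\}.$$
By Lemma 1 and (4), this family contains the downset generated by $\{t\le\xi_j\}$. Choose $U_j\in\mathcal U_j$ of least cost $m_j$.

**A step at a gap.** Suppose that one of the intervals $\xi_j+[\sigma,2\sigma]$ and $\xi_j+[6\sigma,7\sigma]$ contains no $t$-value. Let $P_j$ be $0$ on the points to its left and $10\sigma e$ on the others. By (4), $P_j$ is $O(\sigma)$-good and the left set belongs to $\mathcal U_j$.

**A step without a gap.** Otherwise choose $a'$ and $b'$ with $t$-values in the first and second interval respectively. Then $a'\prec b'$. By (4), every downset containing $a'$ but not $b'$ belongs to $\mathcal U_j$. Choose downsets
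$$U_{j-1}\subseteq U\subseteq V\subseteq U_{j+1},\qquad a'\notin U,\quad b'\in V,$$
each of cost at most $\max(m_{j-1},m_j,m_{j+1})$, with $W=V\setminus U$ as small as possible. The pair $U_{j-1},U_{j+1}$ shows that a choice exists, and $a',b'\in W$.

*Every downset strictly between $U$ and $V$ costs at least $m_j$.* A cheaper one would omit $a'$ or contain $b'$, and so could replace $U$ or $V$.

Let $\gamma$ be a sufficiently large $O(1)$ multiple of $\eta$. Form $W^+$ by adding to $W$ every $x$ for which, for some $y\in W$, the line of $u_{xy}$ makes an angle greater than $\gamma$ with the horizontal. By (4), the $t$-extent of $W^+$ is $O(\sigma)$. Hence $W^+\ne S$, and (∗) gives a $2\sigma$-good placement $P$ of $W^+$ of diameter $\sigma$.

Every point has $t$-distance at least $\sigma$ from $a'$ or $b'$. By (4), the vertical extent of $P$ is $O(\eta\sigma)$. Each pair used to enlarge $W$ therefore has length $O(\eta\sigma/\gamma)\le\sigma/10$. So $P(W)$ has horizontal extent at least $\sigma/2$.

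Scale and translate $P$ so that $P^e$ has minimum $0$ and maximum $10\sigma$ on $W$, and $P^\perp=O(\eta\sigma)$. Let $P_j$ be $0$ on $U$, equal to $P$ on $W$, and $10\sigma e$ outside $V$.

Pairs cut by neither $U$ nor $V$ are $O(\sigma)$-good. The others have defect $O(\eta\sigma)$, as follows.

- Let $x\in U$ and $y\notin V$. Neither $a'\prec x$ nor $y\prec b'$ holds, so $t_y-t_x\ge2\sigma$, and (4) applies.
- Let $x\in U$ and $y\in W$, with the line of $u_{xy}$ within $\gamma$ of the horizontal. Since $y\not\prec x$, the vector $u_{xy}$ is within $\gamma$ of $e$. This gives the bound.
- Let $x\in U$ and $y\in W$ otherwise, so that $x\in W^+$. Take $w\in W$ with $P^e_w=0$. Since $w\not\prec x$, either $x\prec w$ or $|u_{xw}^\perp|\ge1/\sqrt2$. In both cases $P_x^e\le O(\eta\sigma)$. Hence $P_y$ is within $O(\eta\sigma)$ of $\theta\Delta_{xy}P$ for some $\theta\in[0,1]$, which gives the bound.
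- Pairs between $W$ and $S\setminus V$ are symmetric to the last two cases.

**Summing the steps.** For either kind of step and $0<\xi<10\sigma$, the set $\{P_j^e\le\xi\}$ is a downset of cost at least $m_j$. By Lemma 4,
$$m_j\le20\sum_{xy\ \mathrm{short}}\mu_{xy}\,\omega(\Delta_{xy}P_j).\tag{5}$$

Sum the $P_j$ over a sufficiently long finite range of $j$ and translate. This gives $p$ with $p^e=t+O(\sigma)$ and $p^\perp=O(\eta\sigma)$, with constants independent of $C_0$. Let $Z$ consist of the long pairs and the pairs cut by some chosen $U$ or $V$.

Long pairs have $\omega\ge1/2$ and, by (4), defect $O(\eta\sigma)$. A short pair has $\Delta_{xy}P_j\neq0$ for only $O(1)$ indices $j$. If it is outside $Z$, it is $O(\sigma)$-good. Its summands then make acute angles with each other, so $|\Delta_{xy}P_j|\le|\Delta_{xy}p|$. If it is in $Z$, it has defect $O(\eta\sigma)$, and $|\Delta_{xy}P_j|\le|\Delta_{xy}p|+O(\eta\sigma)$.

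The short pairs of $Z$ weigh at most $6\sum_jm_j$. Thus (5) gives
$$\mu(Z)\le O(1)\sum\mu_{xy}\,\omega(\Delta_{xy}p)+O(\eta)\mu(Z).$$
The last term can be absorbed. Lemma 5 gives an $O(D)$-good placement with horizontal error $O(D)$. These constants do not depend on $B$.

### 3.6 Intermediate sketches: $\nu<D<s/B^2$

Here $\beta r\le K^3s/\Lambda$. Hence $z$ has vertical extent $O(s/B^2)$, and $t_y-t_x\ge s/100$ implies $x\prec y$.

**Claim.** Let $S'\subseteq S$ have $t$-extent at most $36s$. Let $\Pi'\subseteq S'$ consist of at most three points with $t$-values at least $s$ apart. Then $S'$ has an $O(s)$-good placement $P$ with
$$|P^e-t|\le BD+O(\nu),\qquad P^\perp=Y+O(\nu),\qquad P^e=t+O(\nu)\ \text{ on }\Pi'.\tag{6}$$

*Proof.* The set $S'$ is a proper subset of $S$. Put $s'=\operatorname{diam}z(S')\le37s$ and $h=\operatorname{diam}Y(S')$.

*First suppose that $h\le K\tau(1+s'/D)$.* If $s'<BD$, then $h\le\nu$ and there is at most one pin. Use the constant placement $t_xe+Y_x$, where $x\in S'$ is the pin if there is one.

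If $s'\ge BD$, take a frame of $z|_{S'}$, and denote its data by $e',o',\beta'$. By (3), all vectors $u_{o'(x)x}$ have vertical part $O(\varphi)$, where $\varphi=K\tau/D\le K^3/\Lambda$. After ordering the frame suitably, $|e'-e|=O(\varphi)$ and $\beta'=O(\varphi)$.

If there are two or more pins, then $s'\ge s$, their $e'$-coordinates are at least $s'/100$ apart, and $\beta'D=O(K\tau)\le K^4\varepsilon s'$. So the induction hypothesis applies with the pins $\Pi'$.

By (2), we may arrange that $|P-z|=O(BD)$. Changing from $e'$ to $e$ alters the horizontal errors by $O(\varphi BD)=O(\nu)$. This gives the two horizontal bounds. By (1) and (3),
$$(\Delta_{o'(x)x}P)^\perp=Y_x-Y_{o'(x)}+O(\tau+\varphi BD+\nu).$$
A vertical translation gives the remaining bound.

*Now suppose that $h>K\tau(1+s'/D)$.* Choose $c,c'\in S'$ with $|Y_c-Y_{c'}|=h$, and let $w=o(c)$. In a faithful solution of $\{a,b,c,c'\}$, the side $wc$ has horizontal length $\Omega(r)$ and vertical length $O(\beta r)$. The side $cc'$ has horizontal length $O(s'+D)$ and vertical length at least $h/2$. Since $\beta(s'+D)\le h/K$, the triangle $wcc'$ has area $\Omega(hr)$.

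Lemma 3 gives a $D'$-sketch $z'$ of $S'$, within $O(D)$ of $z$, of diameter $r'=O(s'+D)$, with
$$D'=O(\varepsilon rr'/h)=O(\min(r',D)/K^2).$$
Apply the induction hypothesis to $z'$ without pins, writing $o'$ for the map of its frame. By (2), we get an $O(s)$-good $P$ with $|P-z|=O(D)$.

To estimate $P^\perp$, take a solution of $\{a,b,c,c',x,o'(x)\}$ faithful to $z$, and normalise it as in Lemma 3. On $S'$ it is then faithful to $z'$. Its vertical differences still agree with those of $Y$ up to $O(\tau+\beta D)=O(\tau)$. In particular $|u^\perp_{o'(x)x}|=O(h/r'+\varepsilon)$. Applying (1) to $z'$ shows that $(\Delta_{o'(x)x}P)^\perp$ differs from $Y_x-Y_{o'(x)}$ by
$$O\big(\tau+\nu+(h/r'+\varepsilon)(BD'+\eta r')\big)=O(\nu).$$
Translate vertically, so that $P^\perp=Y+O(\nu)$.

Finally, meet the pins by Lemma 6 at scale $s$, with $E=O(D)$. The lemma applies and moves points vertically by only $O(\nu)$, because $(\beta r+\nu)D/s=O(K\tau+\nu)=O(\nu)$. The horizontal error remains $O(D)\le BD$. ∎

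**Choosing the cuts.** Choose a grid $\xi_j=\xi_0+30js$ at distance at least $4s$ from the $t$-values of $\Pi$. This is possible because three pins exclude at most $24s$ of each period. Put $N_j=\{|t-\xi_j|\le3s\}$.

Fix $\mu$, and call a pair *short* if $|t_x-t_y|\le s$. Call $U$ *admissible at $j$* if
$$\{t\le\xi_j-s\}\subseteq U\subseteq\{t\le\xi_j+s\}$$
and $U$ either cuts no short pair or has a *pivot*. A pivot is a point $v\in N_j$ such that
$$v\not\prec x\ \text{ for all }x\in N_j\cap U,\qquad y\not\prec v\ \text{ for all }y\in N_j\setminus U .$$

Let $P$ be given by the Claim on a set containing $N_j$, and let $|\xi-\xi_j|\le s/2$. Then
$$\{t<\xi_j-3s\}\cup\{x\in N_j:P^e_x\le\xi\}\tag{7}$$
is admissible. The inclusions hold because $|P^e-t|\le s/100$. If the set cuts a short pair, consider its points in $N_j$ with the largest value of $P^e$. Any $\prec$-maximal point among them is a pivot.

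Choose an admissible $U_j$ cutting the least weight $m_j$ of short pairs. If it cuts any short pair, choose a pivot $v_j$. Apply the Claim to
$$\{\xi_j-3s\le t\le\xi_{j+1}+3s\}.$$
As pins use $v_j$, $v_{j+1}$ and the point of $\Pi$ in this set, whenever they exist. There is at most one such point of $\Pi$, and these pins are at least $s$ apart. Call the result $P_j$.

Set $p=P_j$ on $U_{j+1}\setminus U_j$, and let $Z$ consist of the pairs joining different pieces. Then $p$ satisfies (6) on $S$, with the pins $\Pi$.

**Defects of the cut pairs.** A long pair has $|u^\perp_{xy}|=O(\beta r/s)$ and $\omega\ge1/2$. Comparison with a faithful solution bounds its defect by $O(\nu+BD\beta r/s)=O(\nu)$.

Let $x\in U_j$ and $y\notin U_j$ form a short pair. Both lie in $N_j$. On $N_j$, the difference $g=P_j-P_{j-1}$ satisfies $g^\perp=O(\nu)$, and $g_v=O(\nu)$ at $v=v_j$. For $w\in N_j\setminus\{v\}$, the vector $g_w-g_v$ is within $O(\nu)$ of a multiple of $u_{vw}$. Hence
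$$|u^\perp_{vw}|\,|g_w|=O(\nu).\tag{8}$$
We also have
$$\Delta_{xy}p=\Delta_{xy}P_j+g_x=\Delta_{xy}P_{j-1}+g_y .\tag{9}$$

If $x$ or $y$ equals $v$, or is $\prec$-incomparable with $v$, then $g_x$ or $g_y$ is $O(\nu)$. By (9), so is the defect.

Otherwise $x\prec v\prec y$. An $\varepsilon$-solution of this triple gives
$$u^e_{xy}\ge\tfrac12,\qquad|u_{xy}^\perp|\le\max(|u^\perp_{xv}|,|u^\perp_{vy}|)+2\varepsilon .$$
By (8) and $g=O(s)$, one of $g_x,g_y$ has component $O(\nu)$ orthogonal to $u_{xy}$. So (9) gives $\delta=O(\nu)$. Moreover $x\prec v\prec y$ implies $(\Delta_{xy}p)^e\ge g_v^e\ge-O(\nu)$, and hence $\ell\ge-O(\nu)$. The defect is again $O(\nu)$.

**Weight of the cut pairs.** Suppose that $m_j>0$, and put $v=v_j$. The pivot conditions give $t<t_v+s/100$ on $N_j\cap U_j$, and $t>t_v-s/100$ on $N_j\setminus U_j$.

Let $|\xi-\xi_j|\le s/2$ and $|\xi-t_v|\ge s/10$. Then $\{p^e\le\xi\}$ is the set (7) for $P_{j-1}$ if $\xi<t_v$, and for $P_j$ if $\xi>t_v$. It is therefore admissible, and Lemma 4 bounds $m_j$. A short pair occurs in at most one of the resulting sums.

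Lemma 5 now gives an $O(s)$-good placement satisfying (6) on $S$, with the pins $\Pi$.

### 3.7 Completing the induction

If Section 3.6 was used without sharpening, Proposition 1 follows at once, because $O(s)\le r$ and $O(\nu)\le\eta r$.

In all other cases, return to the original $z,t,D$. We have an $R$-good placement with horizontal error at most $E$, where
$$Bs\le R=O(D)+O_B(s),\qquad E=O(D+B\nu).$$
After sharpening, this uses $BD'\le D$.

A single pin is met by a translation. If there are more, we use Lemma 6. The pairs $o(x)x$ show that the placement lies within $O(\beta r+\eta R)$ of a horizontal line. The hypothesis on the pins gives
$$\beta E=O(K^4\varepsilon r+B\nu)=O(\eta R),$$
so the lemma applies. The result is $O(R)$-good with horizontal error $O(E)$. By the choice of $B$ and $K$, we have $O(R)\le r$ and $O(E)\le BD+\eta r$. This proves Proposition 1. ∎

It remains to separate coincident points. We show by induction that every subset has an injective placement with all angular errors less than $2\eta(L+1)$. By (∗), a set of at least two points has a nonconstant good placement. Pairs at distinct positions have angular error at most $\eta(L+1)$. Replace each class of coincident points by a sufficiently small copy of its own solution. Since $\log\max(|X|,n_0)$ is at most a constant times $\log|X|$ for $|X|\ge2$, we have proved the main result.

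**Theorem 1.** *For every $d\ge2$ there are constants $k$ and $C$ such that, for all $\varepsilon>0$, every $(k,\varepsilon)$-solvable complete network on $n\ge2$ points in $\mathbb R^d$ has a $(C\varepsilon\ln n)$-solution.*

### 3.8 The logarithm is necessary

Let $k\ge3$, $n\ge5$ and $0<\varepsilon\le1/\ln n$. Identify a coordinate plane with $\mathbb C$, and put
$$\zeta=\exp(2\pi\mathrm i/n),\qquad\kappa=\varepsilon/k,\qquad f(v)=v|v|^{\mathrm i\kappa}.$$
On $X=\mathbb Z/n$, let $u_{xy}$ be the direction of $f(\zeta^y-\zeta^x)$.

**The network is $(k,\varepsilon)$-solvable.** Take a Euclidean minimum spanning tree of at most $k$ of the points $\zeta^x$. Define $q$ by $\Delta_{xy}q=f(\zeta^y-\zeta^x)$ on its edges. Any chord $v$ is the sum of the edges $v_l$ of a tree path, and minimality gives $|v_l|\le|v|$. Therefore
$$\Big|\sum_lf(v_l)-f(v)\Big|\le\kappa\sum_l|v_l|\ln\frac{|v|}{|v_l|}\le\frac{\varepsilon}{2}|v| ,$$
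and $q$ is an $\varepsilon$-solution.

**Every global solution has a large error.** Let $p$ be an $\alpha$-solution with $\alpha<\pi/2$. Projecting it to the plane does not increase its errors. Each placement $x\mapsto\zeta^{-j}p_{x+j}$ is then an $\alpha$-solution. So is their sum, which has the form $x\mapsto c\,\zeta^x$ with $c\ne0$.

Thus all the numbers $\kappa\ln|\zeta^y-\zeta^x|$ lie within $\alpha$ of $\arg c$ modulo $2\pi$. The ratio of the longest chord to the shortest lies between $n/4$ and $n$, and $\kappa\ln n<\pi$. Hence $2\alpha\ge\kappa\ln(n/4)$.

**Path consistency.** Suppose that $\varepsilon\le1/(2n\ln n)$. Every planar direction within $\varepsilon$ of $u_{xy}$ is then less than $\pi/(2n)$ from the direction of the chord. All triangles of the regular $n$-gon have angles at least $\pi/n$. So any three allowed directions for a triple still form a triangle, and every solution of a pair extends to any third point.

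**Theorem 2.** *Let $d\ge2$, $k\ge3$, $n\ge5$ and $0<\varepsilon\le1/\ln n$. There is a $(k,\varepsilon)$-solvable complete network on $n$ points with no $\alpha$-solution for*
$$\alpha<\frac{\varepsilon}{2k}\ln\frac n4 .$$
*If $\varepsilon\le1/(2n\ln n)$, then all its triples are exactly realisable, and the planar BSP with sectors of aperture $2\varepsilon$ about its directions is path consistent.*

### 3.9 Subnetworks of four points

By Theorem 2, even exact solvability of all triples does not force the global error to vanish. With four points the situation changes.

Let $\mathcal C_m\subseteq(S^{d-1})^{\binom m2}$ be the closure of the set of networks realised exactly by $m$ distinct points. Sinha [14, Theorem 5.14] proves that $\mathcal C_m$ consists of the networks that are *three-dependent* and *four-consistent*. These are conditions on individual triples and quadruples. Thus a network lies in $\mathcal C_m$ if and only if each restriction to $j\le4$ points lies in $\mathcal C_j$.

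Let $F(u)$ be the Euclidean distance from $u$ to $\mathcal C_m$. Let $G(u)$ be the largest corresponding distance among its restrictions to at most four points. Both functions are continuous and semialgebraic on a compact set, and $G=0$ implies $F=0$. The Łojasiewicz inequality [2, Corollary 2.6.7] then gives $F^N\le C_1G$ for some constants $N$ and $C_1$.

Apply this for every $m\le k$, with $k$ from Theorem 1. For $0<\varepsilon\le1$, a $(4,\varepsilon)$-solvable network is then $(k,C_2\varepsilon^{c})$-solvable, where $C_2$ and $c>0$ depend only on $d$. Theorem 1 now gives our last result.

**Theorem 3.** *For every $d\ge2$ there are $c,C>0$ such that, for $0<\varepsilon\le1$, every $(4,\varepsilon)$-solvable complete network on $n\ge2$ points in $\mathbb R^d$ has a $(C\varepsilon^{c}\ln n)$-solution.*

## 4 Summary

For complete direction networks in a fixed dimension, and every sufficiently large fixed $k$, the worst ratio between the global angular error and the error on $k$-point subnetworks is $\Theta(\log n)$. Local tests therefore certify such a network to any fixed angular accuracy once the granularity is a large enough multiple of $\log n$. Four points are the fewest that give a bound tending to zero with the local error. We have not optimised $k$, and we do not know whether the exponent $c$ in Theorem 3 can be taken to be $1$.

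## References

1. Y. Bartal, Probabilistic approximation of metric spaces and its algorithmic applications, *Proc. FOCS*, 184–193 (1996).
2. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer (1998).
3. R. Dechter, I. Meiri and J. Pearl, Temporal constraint networks, *Artificial Intelligence* 49, 61–95 (1991).
4. C. Fefferman, A sharp form of Whitney's extension theorem, *Annals of Mathematics* 161, 509–577 (2005).
5. A. U. Frank, Qualitative spatial reasoning about distances and directions in geographic space, *Journal of Visual Languages and Computing* 3, 343–371 (1992).
6. A. Isli, A TCSP-like decidable constraint language generalising existing cardinal direction relations, *Proc. ECAI Workshop on Spatial and Temporal Reasoning*, 135–139 (2004); arXiv:cs/0409046.
7. F. John, Rotation and strain, *Communications on Pure and Applied Mathematics* 14, 391–413 (1961).
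8. T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, *Journal of the ACM* 46, 787–832 (1999).
9. G. Ligozat, Reasoning about cardinal directions, *Journal of Visual Languages and Computing* 9, 23–44 (1998).
10. L. Manam and V. M. Govindu, Sensitivity in translation averaging, *Proc. NeurIPS* (2023).
11. J. Matoušek and A. Sidiropoulos, Inapproximability for metric embeddings into $\mathbb R^d$, arXiv:0807.2472 (2008).
12. J. Renz and D. Mitra, Qualitative direction calculi with arbitrary granularity, *Proc. PRICAI*, 65–74 (2004).
13. I. Shames, A. N. Bishop and B. D. O. Anderson, Analysis of noisy bearing-only network localization, *IEEE Transactions on Automatic Control* 58 (2013).
14. D. P. Sinha, Manifold-theoretic compactifications of configuration spaces, *Selecta Mathematica* 10, 391–428 (2004). The form used here is Theorem 4.4 of his *Operads and knot spaces*, arXiv:math/0407039.
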